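\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thrm}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{defn}{\textbf{Definition}}
\newcommand{\e}{\bar\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}
\title{Asymptotically Exact Training Time for Caching with Parametric Popularity Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random caching in a Poisson network of small base stations is studied when the popularity profile of $N$ files lies in a known $d$-parameter family. For families with gradient bound $L$ and a bounded unbiased one-request estimator, Bharath, Nagananda and Poor showed that a training time of order $dL^2\log(2d)/\epsilon^2$ brings the offloading loss within $\epsilon$ of its minimum. We find the least training time that can be guaranteed for all such families, with its leading constant, when $L\ge3d$; the hypotheses themselves force $L>d$. Fix $d$, $L$, a generic confidence level, and a network whose caches hold at least two files and whose user density exceeds an explicit threshold. As $\epsilon\to0$ and $N\to\infty$, the training time is asymptotic to an explicit multiple of $(d/\epsilon)\log\min\{N,1/\epsilon\}$. For unrestricted libraries and sufficiently large caches, a second formula allows $d$ and $L$ to grow, and shows that the dependence on $d$ is superlinear. For unrestricted libraries and fixed $d$ and $L$, transfer learning from a source parameter within distance $\epsilon^\alpha$ saves at most a constant factor if $\alpha<1$, and nothing to first order if $\alpha\le1/2$. The lower bound places an error-correcting code inside a smooth family, so that learning to cache becomes list decoding.
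\end{abstract}
\begin{IEEEkeywords}
Caching; small cell networks; parametric models; strong converse; transfer learning.
\end{IEEEkeywords}

\section{Introduction}
A small base station (SBS) relieves the backhaul only if it stores files that nearby users will ask for. The demand must therefore be learned, and the network has to wait while requests accumulate. For a large library, an attractive way to shorten the wait is to describe the popularity of all the files by a few parameters.

Bharath, Nagananda and Poor \cite{BNP} made this idea quantitative. They considered families of popularity profiles that vary smoothly with a $d$-dimensional parameter, and in which one request gives a bounded unbiased estimate of that parameter. They obtained a sufficient training time that does not involve the library size $N$, and a second one for transfer learning (TL) from a source with a nearby parameter. These are guarantees for particular learners. We ask what the best guarantee is that \emph{any} learner can offer under the same hypotheses.

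\subsection{Literature review on learning to cache}
Without a parametric model, the sufficient training time in \cite{BNP}, which extends \cite{BN}, is of order $N^2\log N$. Time-varying popularity was treated in \cite{BNGP}, and algorithms for multi-tier networks with unknown popularity were given in \cite{Ye}. For a single cache, the minimax regret against arbitrary requests was found up to constants in \cite{Paschos}, and an excess cost of order $n^{-1/2}$ from $n$ samples was obtained in \cite{Zhu}. We know of no converse for the parametric model of \cite{BNP}.

The closest upper bounds come from learning theory. A loss $\phi$ is exp-concave if $e^{-\phi}$ is concave. For such a loss, exponential weights over $J$ candidates has regret at most $\log J$ \cite{Vovk,KW}. Mehta \cite{Mehta} showed how to turn regret bounds for bounded exp-concave losses into high-probability risk bounds. The order $(\log J)/n$ is optimal in model aggregation \cite{Tsybakov}; see \cite{HZC,HRW} for recent results. Mixing over a net of a model goes back at least to \cite{YB}. Once the offloading loss is seen to be exp-concave, these tools give an upper bound of order $(d/\epsilon)\log(L\sqrt d/\epsilon)$. They do not tell whether this logarithm is needed for caching, or what its argument and coefficient should be.

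Our converse borrows Johnson's list-size argument \cite{Johnson} and the change of measure behind the strong converse of channel coding \cite{Wolfowitz}. It is close in spirit to the all-or-nothing transition of Niles-Weed and Zadik \cite{NZ} for nearly orthogonal signals in Gaussian noise.

\subsection{Main contributions of this paper}
We determine the worst-case training time up to a factor $1+o(1)$ as the accuracy $\epsilon$ tends to zero. Caches hold at least two files, the failure probability is fixed outside a countable set, and the user density is above the threshold in Section~\ref{sec:problem}. The gradient bound $L$ of the family is at least $3d$ unless stated otherwise. Our findings are as follows:
\begin{enumerate}[(i)]
\item For a fixed network and fixed $d$ and $L$, the training time is an explicit multiple of $(d/\epsilon)\log\min\{N,1/\epsilon\}$ as $N\to\infty$ (Theorem~\ref{thm:library}).
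\item For unrestricted libraries, $d$, $L$ and the cache size may vary with $\epsilon$, provided the caches are not too small. The training time is then superlinear in $d$. For fixed $d$ and $L$, the unbiased estimator is worth exactly a factor of two (Theorem~\ref{thm:dimension}).
\item The learner of \cite{BNP} can need order $dL^2/\epsilon^2$ requests in a fixed network, so the improvement requires a different learner (Proposition~\ref{prop:plugin}).
\item For unrestricted libraries, a fixed network and fixed $d$ and $L$, we find the exact gain from $\epsilon^{-\beta}$ source samples at parameter distance at most $\epsilon^\alpha$, for all $\alpha,\beta\ge0$ with $\alpha\ne1$ (Theorem~\ref{thm:tl}).
\end{enumerate}
The main new step is a family that satisfies the hypotheses of \cite{BNP}, and on which the normalized loss from ignorance of the parameter matches, to first order, the information carried by one request. The family depends on $\epsilon$. Our lower bounds thus limit every theorem based on these hypotheses, but do not say that each family is hard.

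Section~\ref{sec:model} gives the model. Section~\ref{sec:requests} bounds the number of requests, and Section~\ref{sec:time} derives the training times. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

\section{System Model and Problem Statement}\label{sec:model}
We use the model of \cite{BNP}. Users and SBSs form independent planar Poisson processes of densities $\lambda_u$ and $\lambda_s$. A user reaches the SBSs within distance $\gamma$, whose mean number is $\mu\triangleq\lambda_s\pi\gamma^2>0$. Every SBS fills its cache by $M\ge2$ independent draws from a distribution $\Pi$ on the $N$ files. A request that no reachable SBS can serve goes to the base station (BS) and costs $B/R_0$, the file size divided by the BS rate. By \cite[Theorem 1]{BNP}, the offloading loss under the popularity profile $P$ is
\[
\mathcal T(\Pi,P)=\frac B{R_0}\sum_{i=1}^Np_i\,g(\pi_i),\qquad g(x)\triangleq\exp\{-\mu[1-(1-x)^M]\}.
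\]
Logarithms are natural and $\norm{\cdot}$ is the Euclidean norm. Put
\begin{equation}\label{eq:norm}
K\triangleq\mu M+M-1>1,\qquad \kappa\triangleq\frac{\mu M}K,\qquad \e\triangleq\frac{R_0\epsilon}{\kappa B},\qquad \phi(x)\triangleq\frac{g(x/K)}\kappa .
\end{equation}
A \emph{policy} is a vector $y=K\Pi$, so that $y_i\ge0$ and $\sum_iy_i=K$. For any nonnegative vector $P$, let $y^P$ be a policy minimizing $\sum_ip_i\phi(y_i)$, and let
\[
\Ex_P(y)\triangleq\sum_ip_i[\phi(y_i)-\phi(y^P_i)].
\]
The policy \emph{succeeds} if $\Ex_P(y)\le\e$, that is, if its offloading loss is within $\epsilon$ of the minimum.\footnote{The symbol $\hat{\mathcal T}^*$ in \cite{BNP} evaluates the learned policy at the estimated profile. We evaluate it at the true profile, which gives the loss that users experience. The uniform deviation argument of \cite{BNP} bounds both.} The following lemma collects the properties of the loss that we need. Part (b) is the Bernstein condition for exp-concave losses; compare \cite{Mehta}.

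\begin{lem}\label{lem:loss}
(a) On $[0,K)$, we have $\phi'<0$ and $(\phi')^2\le\phi''\le1$. Also $\phi'(0)=-1$ and $\phi(0)-\phi(K)\le2$. In particular, $\phi$ is strictly convex and $1$-Lipschitz, and $e^{-\phi}$ is concave.

(b) For every nonnegative $P$ and every policy $y$, $\sum_ip_i[\phi(y_i)-\phi(y_i^P)]^2\le4\Ex_P(y)$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:loss}.\end{IEEEproof}

\subsection{The main problem addressed in this paper}\label{sec:problem}
In \cite[Section IV]{BNP}, the parameter ranges over $[a,b]^d$ and the gradient bound is $C$. We rescale the cube to $\mathcal C\triangleq[-\frac12,\frac12]^d$ and write $L\triangleq C(b-a)$. The hypotheses on the family $\{P_\theta:\theta\in\mathcal C\}$ become the following.

\textbf{Assumption 1:} The map $\theta\mapsto P_\theta$ is continuously differentiable, and $\sum_i\norm{\nabla p_{\theta,i}}\le L$ on $\mathcal C$.

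\textbf{Assumption 2:} There is a map $f:\{1,\dots,N\}\to\mathcal C$ with $\sum_ip_{\theta,i}f(i)=\theta$ for all $\theta\in\mathcal C$.

Subgradients are allowed in \cite{BNP}. This does not affect our theorems: the hard families are infinitely differentiable, and our learners use Assumption 1 only through $\norm{P_\theta-P_{\theta'}}_1\le L\norm{\theta-\theta'}$.

The BS observes the $n_R$ users within distance $R$, where $n_R$ is Poisson with mean $U\triangleq\lambda_u\pi R^2$. Each of them issues requests as a Poisson process of rate $\lambda_r$ during $[0,\tau]$. The requested files are independent draws from $P_\theta$. A \emph{learner} is any rule, possibly randomized, that maps these observations to a policy. It knows the family and the network, but not $\theta$.

\begin{defn}
The training time $\tau_N^*$ is the infimum of the $\tau$ for which every family on $N$ files satisfying Assumptions 1 and 2 has a learner that succeeds with probability at least $1-\delta$ for every $\theta$. The time $\tau^*$ is defined in the same way with all finite $N$ allowed, and $\tau^\circ$ with all finite $N$ allowed and Assumption 2 dropped.
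\end{defn}

Throughout, $U$, $\lambda_r$ and $\delta\in(0,1)$ are fixed, $U>\log(1/\delta)$, and $\delta$ is not a value of the distribution function of $n_R$. Then there is a unique integer $k_\delta\ge1$ with
\[
\Pr\{n_R<k_\delta\}<\delta<\Pr\{n_R\le k_\delta\}.
\]
Limits are taken along arbitrary sequences of the other parameters with $\e\to0$, and $\sim$ means that the ratio tends to one. For comparison, the sufficient time in \cite[Theorem 5]{BNP} is finite when $U>\log(2d/\delta)$, and in our notation it is at least
\begin{equation}\label{eq:old}
\frac{2dL^2\log(2d/\delta)}{\lambda_rU\kappa^2\e^{\,2}} .
\end{equation}

\section{Learning the Caching Policy}\label{sec:requests}
Both bounds in this section involve two lengths in parameter space. The radius $r$ measures how well $\theta$ can be located cheaply. The resolution $s$ is the distance over which the profile can change enough to create a hard caching problem. There are about $(r/s)^d$ cells to choose from, and each nat of this uncertainty costs $1/\e$ requests.

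\subsection{A lower bound on the number of requests}
\begin{thrm}\label{thm:lower}
Let $r>0$ and
\[
s\triangleq\frac1L\max\Big\{\e,\ \frac{\e d}K,\ \sqrt{\frac{\e d}N}\Big\},\qquad\Lambda\triangleq\log\frac rs,\qquad H\triangleq d\Lambda .
\]
Suppose that $\Lambda\to\infty$, $H=o(K/\sqrt{\e})$, $H+K=o(N)$ and $N\ge2^{d+1}$. Suppose also that either
\[
\text{(a) } r\le\sqrt{\e}\ \text{ and }\ L\ge3d,\qquad\text{or}\qquad\text{(b) } r=\sqrt d .
\]
For every fixed $\eta\in(0,1)$, there are a family on $N$ files and points $\theta_1,\dots,\theta_J\in\mathcal C$ with the following properties. The family satisfies Assumption 1, and in case (a) also Assumption 2. If $\theta$ is uniform on these points, every learner that sees at most $(1-\eta)H/\e$ requests succeeds with probability $o(1)$.
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

In the construction, most requests go to background files, which supply the unbiased estimator. The other requested files come in pairs, and a codeword attached to $\theta_j$ decides which file in each pair is slightly more popular. The points $\theta_j$ are too close together for the background to distinguish them. A policy can succeed for only boundedly many codewords, so a successful learner is a list decoder.

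\subsection{A learner that meets the lower bound}
Our learner proceeds in three steps:
\begin{enumerate}[(i)]
\item It locates $\theta$ in a ball, using a vanishing fraction of the requests or side information.
\item It takes a net of this ball and computes one candidate policy for each point of the net.
\item It runs exponential weights over the candidates on the remaining requests, and outputs the time average of the resulting policies.
\end{enumerate}

\begin{thrm}\label{thm:upper}
Fix $\eta>0$ and let Assumption 1 hold. In each of the following cases, a learner with $(1+\eta)d\Lambda/\e$ requests succeeds with probability $1-o(1)$, uniformly in the family and in $\theta$.
\begin{enumerate}[(a)]
\item The library is arbitrary, $s=(\e/L)\max\{1,d/K\}$, $\Lambda=\log(r/s)>0$ and $\log(d/\e)=O(\Lambda)$. Either $r=\sqrt{\e}$ and Assumption 2 holds, or the learner is given a point $\hat\theta\in\mathcal C$, independent of the requests, with $\Pr\{\norm{\hat\theta-\theta}>2\Lambda r\}=o(1)$ uniformly.
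\item Assumption 2 holds, $d,L,M,\mu$ are fixed, $N\to\infty$ and $\Lambda=\frac12\log N$.
\end{enumerate}
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\section{Training Time for Parametrized Families}\label{sec:time}
We first fix the network and let the library size and the accuracy vary.

\begin{thrm}\label{thm:library}
Fix $d$, $L\ge3d$, $M$ and $\mu$. As $\e\to0$ and $N\to\infty$ at arbitrary relative rates,
\begin{equation}\label{eq:library}
\tau_N^*\sim\frac d{2\lambda_rk_\delta\,\e}\,\log\min\Big\{N,\frac1{\e}\Big\}.
\end{equation}
If the density condition is reversed, so that $U<\log(1/\delta)$, then $\tau_N^*=\infty$ eventually.
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{app:time}.\end{IEEEproof}

Three consequences of Theorem~\ref{thm:library} are worth recording:
\begin{enumerate}[(i)]
\item The factor $\epsilon^{-2}$ in \eqref{eq:old} can be lowered to $\epsilon^{-1}\log(1/\epsilon)$, and no further in a bound that holds for all $N$.
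\item The optimal time does depend on the library. It grows like $\log N$ until $N$ reaches about $1/\e$.
\item The cache size and the SBS density affect the leading term only through $\kappa$.
\end{enumerate}
Next we let the dimension and the network vary as well.

\begin{thrm}\label{thm:dimension}
Let $d,L,M,\mu$ vary with $\e$ subject to $d\log(Ld/\e)=o(K/\sqrt{\e})$. Then
\begin{align}
\tau^*&\sim\frac d{\lambda_rk_\delta\,\e}\,\log\Big(\frac L{\sqrt{\e}}\min\Big\{1,\frac Kd\Big\}\Big)&&\text{if }L\ge3d,\label{eq:dim1}\\
\tau^\circ&\sim\frac d{\lambda_rk_\delta\,\e}\,\log\Big(\frac{L\sqrt d}{\e}\min\Big\{1,\frac Kd\Big\}\Big)&&\text{if }L\ge1.\label{eq:dim2}
\end{align}
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{app:time}.\end{IEEEproof}

The condition on $K$ is automatic when $d$ and $L$ are fixed, and then $\tau^\circ\sim2\tau^*$ for $L\ge3d$. The restriction $L\ge3d$ is within a factor of three of what the assumptions already imply.

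\begin{prop}\label{prop:forced}
Assumptions 1 and 2 imply $L\ge d+\sqrt d$ and $N\ge2^d$.
\end{prop}
\begin{IEEEproof}See Appendix~\ref{app:props}.\end{IEEEproof}

Hence \eqref{eq:old} grows at least like $d^3\log d$, although it appears nearly linear in $d$. For $L=3d$ and $K\ge d$, formula \eqref{eq:dim1} is proportional to $d\log(3d/\sqrt{\e})/\e$. This is much smaller, but it is still superlinear in $d$.

The learner of \cite{BNP} averages $f$ over the requests to get $\hat\theta$, and outputs the optimal policy for $P_{\hat\theta}$. The next result shows that the number of requests in its analysis is tight up to a factor of order $\kappa^{-2}\log(2d/\delta)$ when $\delta<1/13$.

\begin{prop}\label{prop:plugin}
There is an absolute constant $c>0$ with the following property. Whenever $\e\le c$ and $L\ge3d$, there is a family satisfying Assumptions 1 and 2 on which this learner, given $n$ requests from $P_0$, fails with probability at least $1/13$ for every $1\le n\le c\,dL^2/\e^{\,2}$.
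\end{prop}
\begin{IEEEproof}See Appendix~\ref{app:props}.\end{IEEEproof}

\subsection{Transfer learning for parametric models}
As in \cite[Section IV-A]{BNP}, suppose that the BS also holds $m$ independent source samples from another member $P_{\theta^s}$ of the family. It knows that $\norm{\theta^s-\theta}\le D$. Define $\tau^*_{\rm tl}$ like $\tau^*$, with success required for every such pair $(\theta,\theta^s)$.

\begin{thrm}\label{thm:tl}
Fix $d$, $L\ge3d$, $M$, $\mu$ and $\alpha,\beta\ge0$ with $\alpha\ne1$. Let $D=\e^{\,\alpha}$ and $m=\lceil\e^{\,-\beta}\rceil$. Then
\[
\lim_{\e\to0}\frac{\tau^*_{\rm tl}}{\tau^*}=
\begin{cases}
\min\{1,\ 2-\min\{2\alpha,\beta\}\},&\alpha<1,\\
1,&\alpha>1,\ \beta\le1,\\
0,&\alpha>1,\ \beta>1.
\end{cases}
\]
In the last case, $\tau^*_{\rm tl}=0$ eventually.
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{app:tl}.\end{IEEEproof}

Thus a source with $\alpha\le1/2$ brings no first-order gain in the worst case, however large $\beta$ is. For $1/2<\alpha<1$, the training time can be multiplied by $2(1-\alpha)$ at best, and this takes $\beta\ge2\alpha$, that is, about $D^{-2}$ source samples.

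\section{Numerical Results}\label{sec:num}
We evaluate the formulas at the values of \cite[Section V]{BNP}, which give $\mu=\pi/10$, $U=4000\pi$, $\lambda_r=1/360$ per second and $\delta=0.02$. Here $k_\delta\approx0.98\,U$. Take $M=100$, $d=1$, $L=3$ and $\epsilon=10^{-3}B/R_0$, so that $\kappa\approx0.241$ and $1/\e\approx241$. Expression \eqref{eq:old} corresponds to $8.3\times10^7$ requests, or about $27$ days. For a large library, the right side of \eqref{eq:library} corresponds to about $660$ requests, or $19$ seconds. The latter figure is only a leading term. Our error terms decay slowly, so it is not a guarantee at this value of $\epsilon$.

\section{Concluding Remarks}\label{sec:end}
In the regimes of Theorems~\ref{thm:library}--\ref{thm:tl}, the parametric hypotheses of \cite{BNP} determine the worst-case training time to first order. The lower bound for $d+\sqrt d\le L<3d$ and the TL boundary $\alpha=1$ remain open. So does efficient computation, since our learner keeps a number of candidates that is exponential in $d$. Particular families may be easier than the worst case. For example, the Zipf family has full support at both ends of its parameter interval, so by the argument of Appendix~\ref{app:props} it violates Assumption 2. The upper bound in \eqref{eq:dim2} applies to it, with its own value of $L$, but we claim no matching lower bound for it.

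\appendices

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}
With $t=1-x/K$ and $g=g(x/K)\le1$, differentiation gives
\[
\phi'(x)=-t^{M-1}g,\qquad\phi''(x)=\frac{\mu Mt^{2M-2}+(M-1)t^{M-2}}K\,g .
\]
Hence $1\ge\phi''\ge t^{2M-2}g\ge(\phi')^2$. Also $\phi(0)-\phi(K)\le(1-e^{-\mu})(1+1/\mu)\le2$. This proves (a).

For (b), let $z_i=\phi(y_i)-\phi(y_i^P)\in[-2,2]$. Concavity of $e^{-\phi}$ gives $e^{-z_i}\le1-\phi'(y_i^P)(y_i-y_i^P)$. First-order optimality of $y^P$ then gives $\sum_ip_i(e^{-z_i}-1)\le0$. The claim follows because $e^{-z}\ge1-z+z^2/4$ for $z\le2$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $\xi=\min\{\eta/5,1/6\}$. Implied constants may depend on $\xi$, and inequalities are asserted far enough along the sequence of parameters.

\emph{Step 1: parameters.} Let
\[
A=\frac{36}{\xi^2},\qquad I=\frac{\e}{1-3\xi}\le2\e,\qquad S=\big\lceil A\max\{H,\min\{K,\e N\}\}\big\rceil=o(N).
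\]
We use $2S$ \emph{signal} files $(l,\pm)$, $1\le l\le S$, and $N_b$ \emph{background} files, where $N_b$ is the largest multiple of $2^d$ not exceeding $N-2S$. Since $N-2S\ge N/2\ge2^d$, we have $N_b\ge N/4$. Let $N'=N_b+2S$. The remaining $N-N'$ files have popularity zero.

Let $\Delta_1$ be the positive root of $Sx^2=4I(N'+Sx)$, and put
\begin{equation}\label{eq:par}
\Delta=\min\Big\{\frac KS,\Delta_1\Big\},\quad\nu=\frac{4I}{S\Delta^2},\quad w=\nu S(2+\Delta),\quad\nu_b=\frac{1-w}{N_b},\quad y_0=\frac{K-S\Delta}{N'} .
\end{equation}
The inequality $\nu_b\le\nu$ is equivalent to $\Delta\le\Delta_1$, with equality in one exactly when there is equality in the other. Therefore
\begin{equation}\label{eq:slack}
\nu_b\le\nu,\qquad\text{and either }\nu_b=\nu\text{ or }y_0=0 .
\end{equation}
The equation for $\Delta_1$ gives $\sqrt{IN/S}\le\Delta_1\le2\sqrt{IN/S}+4I$. If $K\le\e N$, then $\Delta\le1/A$. Otherwise $S\ge A\e N$, and $\Delta\le\sqrt{8/A}+o(1)$. In both cases $\Delta\le\xi/2$. Also $0\le y_0\le4K/N=o(1)$.

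Finally, $S=O(\max\{H,K\})$ and $S=O(\max\{H,\e N\})$. The hypotheses thus give
\begin{equation}\label{eq:small}
w\le12\max\Big\{\frac{IS^2}{K^2},\frac SN\Big\}=o(1),\qquad
\nu S\Delta\le4\max\Big\{\frac{IS}K,\sqrt{\frac{IS}N}\Big\}=O(\Lambda Ls).
\end{equation}

\emph{Step 2: the code and the family.} Let $r_0=r/\Lambda$, $s_0=\Lambda^2s$ and $J=\lceil(r_0/(2s_0))^d\rceil$. Then $(1-o(1))H\le\log J\le H$. Choose $\theta_1,\dots,\theta_J$ at mutual distances at least $2s_0$, in the ball $\norm\theta\le r_0$ in case (a), and in $\mathcal C$ in case (b). Such points exist by comparing volumes, since balls of radius $2s_0$ around a maximal separated set form a cover. In case (b), we use that $\Lambda\ge5$ and that the unit ball has volume at most $(5/\sqrt d)^d$.

Choose $\sigma^1,\dots,\sigma^J\in\{\pm1\}^S$ with
\begin{equation}\label{eq:code}
\langle\sigma^j,\sigma^{j'}\rangle\le\xi S/2\qquad(j\ne j').
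\end{equation}
By Hoeffding's inequality, random words violate \eqref{eq:code} with probability at most $J^2e^{-\xi^2S/8}<1$, so such words exist.

Fix an infinitely differentiable $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$, vanishes on $[1,\infty)$, and has $|\psi'|\le2$. Let
\[
\zeta(\theta)=\sum_j\psi(\norm{\theta-\theta_j}/s_0)\,\sigma^j\in[-1,1]^S .
\]
The terms are supported on balls with disjoint interiors. In case (a), let
\[
\omega(\theta)=\psi(4\norm\theta),\qquad W(\theta)=w\,\omega(\theta),\qquad u(\theta)=\frac\theta{1-W(\theta)} .
\]
Here $u(\theta)\in\mathcal C$, since $w\le1/2$ and $W$ vanishes for $\norm\theta\ge1/4$. In case (b), let $\omega=1$, $W=w$ and $u=0$. Give each background file a type $x\in\{\pm1\}^d$, with all types equally frequent, and define
\begin{equation}\label{eq:family}
p_{\theta,(l,\pm)}=\omega\nu\Big[1+\frac\Delta2(1\pm\zeta_l)\Big],\qquad
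p_{\theta,i}=\frac{1-W}{N_b}\prod_{k=1}^d(1+2x_ku_k)\quad\text{for $i$ of type $x$}.
\end{equation}
The signal files have total mass $W$ and the background files have total mass $1-W$.

In case (b), $\sum_i\norm{\nabla p_{\theta,i}}\le2\nu S\Delta/s_0$, which is $o(L)$ by \eqref{eq:small}. In case (a), let $f=x/2$ on background files of type $x$, and $f=0$ elsewhere. The mean of $f$ is $(1-W)u=\theta$, so Assumption 2 holds. Moreover, $\norm{\nabla W}\le8w$ and $(1-W)\nabla u_k=\mathbf e_k+u_k\nabla W$, where $\mathbf e_k$ is the $k$th unit vector. The background therefore contributes at most
\[
\norm{\nabla W}+2(1-W)\sum_k\norm{\nabla u_k}\le2d+8(d+1)w
\]
to the sum of the gradient norms. The signal files contribute at most $8w+2\nu S\Delta/s_0$. Hence
\begin{equation}\label{eq:grad}
\sum_i\norm{\nabla p_{\theta,i}}\le2d+24dw+2\nu S\Delta/s_0 .
\end{equation}
This is at most $(2/3+o(1))L$, so Assumption 1 holds in both cases.

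\emph{Step 3: a policy estimates the codeword.} At $\theta_j$, we have $\omega=1$ and $\zeta=\sigma^j$. A signal file $i$ then has popularity $\nu(1+v_i)$, where $v_i=\Delta$ for the file $(l,\sigma^j_l)$ of each pair, and $v_i=0$ for all other files. Write $P_j=P_{\theta_j}$, and let $\bar P_j$ be $P_j$ with every background popularity replaced by $\nu_b$.

For a policy $y$, define
\[
a_i=\phi(y_0)-\phi(y_i)\ge-y_0,\qquad\hat\sigma_l=(1-y_0)\frac{a_{(l,+)}-a_{(l,-)}}\Delta .
\]
The vector $\hat\sigma$ does not depend on $j$. We claim that
\begin{equation}\label{eq:key}
\Ex_{\bar P_j}(y)\ge I\Big(\frac{\norm{\hat\sigma-\sigma^j}^2}S-8y_0-2\Delta\Big).
\end{equation}
In proving this, sums and vectors are restricted to the $N'$ files in use.

Let $c_0=-\phi'(y_0)\in[1-y_0,1]$. The vector $(y_0+v_i)_i$ is a policy. Since $\phi''\le1$, its value of $\sum_i\bar p_{j,i}a_i$ is at least
\begin{equation}\label{eq:comp}
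\nu S(1+\Delta)\Big(c_0\Delta-\frac{\Delta^2}2\Big)\ge\nu\Big[c_0S\Delta+S\Delta^2\Big(\frac12-y_0-\frac\Delta2\Big)\Big].
\end{equation}
For an arbitrary policy, Taylor's theorem and concavity of $e^{-\phi}$ give
\[
a_i+\frac{1-y_0}2a_i^2\le e^{a_i}-1\le c_0(y_i-y_0),
\]
and the right sides sum to at most $c_0S\Delta$. By \eqref{eq:slack}, either $\nu_b=\nu$, or $\nu_b\le\nu$ and all $a_i\ge0$. In both cases,
\begin{equation}\label{eq:any}
\sum_i\bar p_{j,i}a_i\le\nu\sum_i(1+v_i)a_i\le\nu\Big[c_0S\Delta-\frac{1-y_0}2\norm a^2+\langle v,a\rangle\Big].
\end{equation}
Subtract \eqref{eq:any} from \eqref{eq:comp} and complete the square. Using $\norm v^2=S\Delta^2$ and $\frac12\le\frac1{2(1-y_0)}\le\frac12+y_0$, we obtain
\[
\Ex_{\bar P_j}(y)\ge\frac\nu2\norm{(1-y_0)a-v}^2-\nu S\Delta^2\Big(2y_0+\frac\Delta2\Big).
\]
Pair $l$ contributes at least $\Delta^2(\hat\sigma_l-\sigma_l^j)^2/2$ to the squared norm. As $\nu S\Delta^2=4I$, this proves \eqref{eq:key}.

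\emph{Step 4: a policy succeeds for at most $2/\xi$ indices.} Write $u=u(\theta_j)$. In case (a), $\norm u\le2r_0$, and in case (b), $u=0$. So in both cases
\begin{equation}\label{eq:chi}
\chi_j^2\triangleq\sum_i\frac{(p_{j,i}-\bar p_{j,i})^2}{\bar p_{j,i}}=(1-w)\Big[\prod_k(1+4u_k^2)-1\Big]\le e^{4\norm u^2}-1\le e^{16\e/\Lambda^2}-1=o(\e).
\end{equation}
Compare $y$, under $P_j$, with the optimal policy for $\bar P_j$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:loss}(b) give
\[
\Ex_{P_j}(y)\ge\Ex_{\bar P_j}(y)-2\chi_j\sqrt{\Ex_{\bar P_j}(y)} .
\]
If $y$ succeeds for $P_j$, then $\Ex_{\bar P_j}(y)\le(\sqrt{\e}+2\chi_j)^2=(1-3\xi+o(1))I$. By \eqref{eq:key}, $\norm{\hat\sigma-\sigma^j}^2\le(1-\xi)S$.

Suppose that this holds for $\ell$ codewords, with centroid $\bar\sigma$. Their mean squared distance from $\bar\sigma$ is $S-\norm{\bar\sigma}^2$, and it is at most their mean squared distance from $\hat\sigma$. Together with \eqref{eq:code}, this gives $\xi S\le\norm{\bar\sigma}^2\le S/\ell+\xi S/2$. Hence $\ell\le2/\xi$.

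\emph{Step 5: change of measure.} We may give the learner exactly $n=\lfloor(1-5\xi)H/\e\rfloor$ requests. Then $nI\le(1-2\xi)H$. Let $P^\circ$ be the profile \eqref{eq:family} with $\omega=1$, $W=w$, $\zeta=0$ and $u=0$. The likelihood ratio of the requests under $P_j$ and $P^\circ$ is a product $\mathcal L_j'\mathcal L_j''$, where the first factor comes from signal requests and the second from background requests.

Let $F(x)=x\log x$. Under $P_j$, the contribution of one request to $\log\mathcal L'_j$ has mean
\[
\nu S\,[F(1+\Delta)+F(1)-2F(1+\Delta/2)]\le\nu S\Delta^2/4=I,
\]
because $F''\le1$ on $[1,\infty)$. Its second moment is at most $w\Delta^2/4\le3I$. By Chebyshev's inequality, $\log\mathcal L_j'>(1-3\xi/2)H$ has probability at most $12/(\xi^2H)$.

By \eqref{eq:chi}, the mean of $\mathcal L''_j$ under $P_j$ is $(1+\chi_j^2)^n\le e^{16H/\Lambda^2}$. By Markov's inequality, $\log\mathcal L_j''>\xi H/2$ has probability $o(1)$. Thus $\mathcal L'_j\mathcal L''_j\le e^{(1-\xi)H}$ with $P_j$-probability $1-o(1)$, uniformly in $j$.

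Let $\mathcal S_j$ be the event that the output succeeds for $P_j$. By Step 4,
\[
\frac1J\sum_j\Pr\nolimits_{P_j}\{\mathcal S_j\}\le o(1)+\frac{e^{(1-\xi)H}}J\sum_j\Pr\nolimits_{P^\circ}\{\mathcal S_j\}\le o(1)+\frac{2e^{(1-\xi)H}}{\xi J}=o(1).
\]
This proves Theorem~\ref{thm:lower}. $\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $P=P_\theta$ and $H=d\Lambda$. In both cases $\Lambda\to\infty$.

\emph{Step 1: aggregation.} This step is the standard argument of \cite{KW,Mehta}, which we include to track the constant. Given policies $y^1,\dots,y^J$ and fresh requests $X_1,\dots,X_n$, let $y^{(t)}$ be the convex combination of the $y^j$ with weights proportional to $\exp\{-\sum_{t'<t}\phi(y^j_{X_{t'}})\}$. Let $\bar y=\frac1n\sum_ty^{(t)}$.

By concavity of $e^{-\phi}$, round $t$ multiplies the total unnormalized weight by at most $\exp\{-\phi(y^{(t)}_{X_t})\}$. So for each $j$,
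\[
\sum_tZ_t\le\sum_tZ_t'+\log J,\qquad Z_t=\phi(y^{(t)}_{X_t})-\phi(y^P_{X_t}),\quad Z'_t=\phi(y^j_{X_t})-\phi(y^P_{X_t}).
\]
Fix $\xi\in(0,1/8]$. Lemma~\ref{lem:loss} and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
\E[e^{-\xi Z_t}\mid X_1,\dots,X_{t-1}]\le e^{-\xi(1-4\xi)\Ex_P(y^{(t)})},\qquad\E e^{\xi Z_t'}\le e^{\xi(1+4\xi)\Ex_P(y^j)} .
\]
Apply Markov's inequality to the two resulting supermartingales, with $j$ the best candidate, and use convexity of $\Ex_P$. With probability at least $1-2e^{-\sqrt H}$,
\begin{equation}\label{eq:agg}
(1-4\xi)\Ex_P(\bar y)\le(1+4\xi)\min_j\Ex_P(y^j)+\frac{\log J+2\sqrt H/\xi}n .
\end{equation}

We reserve the first $n_1=\lceil d/\e\rceil=o(H/\e)$ requests to construct the candidates. It suffices to ensure, with probability $1-o(1)$, that
\begin{equation}\label{eq:goal}
\log J\le(1+o(1))H\qquad\text{and}\qquad\min_j\Ex_P(y^j)=o(\e).
\end{equation}
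Indeed, at least $(1+\eta/2)H/\e$ requests remain, and \eqref{eq:agg} gives success if $\xi$ is chosen with $(1-4\xi)(1+\eta/2)>1$.

\emph{Step 2: preliminary estimates.} For a nonnegative vector $Q$, let $z_i=\phi(y_i^Q)-\phi(y_i^P)$ and
\[
G=\sum_i(p_i-q_i)z_i=\Ex_P(y^Q)+\Ex_Q(y^P).
\]
Lemma~\ref{lem:loss}, applied to both $P$ and $Q$, gives
\begin{equation}\label{eq:G}
\Ex_P(y^Q)\le G\le2\norm{P-Q}_1,\qquad\sum_i(p_i+q_i)z_i^2\le4G,\qquad\sum_i|z_i|\le2K .
\end{equation}
Let $\hat P$ be the empirical profile of the first $n_1$ requests. Let $i^*$ be a most popular file and $V=1-p_{i^*}$. When Assumption 2 is used, let $\hat\theta$ be the average of $f$ over these requests. Then
\begin{equation}\label{eq:var}
\E\norm{\hat\theta-\theta}^2\le\frac{\E\norm{f(X)-f(i^*)}^2}{n_1}\le\e V,\qquad\E\norm{\hat P-P}^2=\frac{1-\sum_ip_i^2}{n_1}\le2\e V .
\end{equation}
We also use that the part of $\mathcal C$ inside a ball of radius $r'$ contains an $h$-net of itself with at most $(1+2r'/h)^d$ points.

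\emph{Step 3: case (a).} By hypothesis or by \eqref{eq:var}, $\norm{\hat\theta-\theta}\le2\Lambda r$ with probability $1-o(1)$. Take a net of this ball with $h=s/\Lambda^2$. It has at most $(1+4\Lambda^3e^\Lambda)^d$ points, as \eqref{eq:goal} requires. One of its points $\theta'$ satisfies
\[
\norm{P_{\theta'}-P}_1\le t\triangleq\e\max\{1,d/K\}/\Lambda^2 .
\]
When $d>K$, this precision may be too coarse, so we correct each profile using $\hat P$.

Let $\rho=2(\log n_1)/n_1=O(\e\Lambda/d)$. We claim that, with probability $1-o(1)$ uniformly in $N$,
\begin{equation}\label{eq:int}
p_i\in\mathcal I_i\triangleq\{x\ge0:|\sqrt x-\sqrt{\hat p_i}|\le2\sqrt\rho\}\qquad\text{for all }i .
\end{equation}
Start from single files, and merge two groups as long as their combined mass is at most $\rho$. At most $2/\rho+1$ groups remain. Relative entropy dominates squared Hellinger distance, so the Chernoff bound gives $\Pr\{|\sqrt{\hat p}-\sqrt p|>\sqrt\rho\}\le2e^{-n_1\rho}$ for the true and empirical masses $p,\hat p$ of a group. By a union bound, no group deviates this much, except with probability $O(1/n_1)$. This gives \eqref{eq:int} for files that were never merged. For any other file, $p_i\le\rho$ and $\hat p_i\le4\rho$, which also gives \eqref{eq:int}.

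For each net point, move coordinate $i$ of its profile to the nearest point of the interval $\mathcal I_i$, and take the optimal policy for the resulting vector as a candidate. Let $Q$ be the vector obtained from $\theta'$. On the event \eqref{eq:int}, we have $\norm{P-Q}_1\le t$ and $(p_i-q_i)^2\le32\rho(p_i+q_i)$. Put $b_i=|p_i-q_i||z_i|$. By \eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
\sum_i\sqrt{b_i}\le\sqrt{2Kt},\qquad\sum_ib_i^2\le128\rho G .
\]
H\"older's inequality now gives
\[
G\le\sum_ib_i\le\Big(\sum_i\sqrt{b_i}\Big)^{2/3}\Big(\sum_ib_i^2\Big)^{1/3}\le(256Kt\rho G)^{1/3}.
\]
Thus $G\le\min\{2t,16\sqrt{Kt\rho}\}$. The first bound is $o(\e)$ when $d\le K$. The second is $O(\e/\sqrt\Lambda)$ when $d>K$. This proves \eqref{eq:goal} in case (a).

\emph{Step 4: case (b).} Let $c_1=-\phi'(K/2)\in(0,1]$, which is now a fixed constant. We first show that, if $V>0$ and $Q$ is a profile with $t=\norm{P-Q}_1$, then
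\begin{equation}\label{eq:stab}
\Ex_P(y^Q)\le\frac{8Nt^2}{c_1V}.
\end{equation}
For $t>V$, this follows from \eqref{eq:G}, so let $t\le V$.

The two most popular files under $P$ both have popularity at least $V/N$, and one of them, say $k$, has $y_k^P\le K/2$. If $y_i^P>0$, then moving mass from $i$ to $k$ cannot reduce the loss. Hence
\[
p_i\ge p_i|\phi'(y_i^P)|\ge p_k|\phi'(y_k^P)|\ge c_1V/N .
\]
The same argument applies to $Q$, for which $1-\max_iq_i\ge V/2$. So $z_i\ne0$ implies $p_i+q_i\ge c_1V/(2N)$. By \eqref{eq:G}, $G\le t\max_i|z_i|\le t\sqrt{8NG/(c_1V)}$, which proves \eqref{eq:stab}.

Let $\hat V=1-\max_i\hat p_i$ and $\hat v=\sqrt{\hat V}+\Lambda\sqrt{\e}$. By \eqref{eq:var}, with probability at least $1-3/\Lambda^2$, both $\norm{\hat\theta-\theta}$ and $|\hat V-V|$ are at most $\Lambda\sqrt{\e V}$. On this event,
\[
\sqrt V\le\hat v\le\sqrt V+2\Lambda\sqrt{\e},
\]
so the ball of radius $\Lambda\hat v\sqrt{\e}$ around $\hat\theta$ contains $\theta$. Take a net of this ball with $h=\hat v\sqrt{\e/N}/\Lambda^2$, and use the optimal policies of its profiles as candidates. There are at most $(1+2\Lambda^3\sqrt N)^d$ of them, as required. One of the profiles $Q$ has
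\[
\norm{P-Q}_1\le Lh\le\frac L{\Lambda^2}\sqrt{\frac{\e V}N}+\frac{2L\e}\Lambda .
\]
If the first term is the larger, use \eqref{eq:stab}; otherwise use \eqref{eq:G}. Either way $\Ex_P(y^Q)=o(\e)$. This proves \eqref{eq:goal} and Theorem~\ref{thm:upper}. $\blacksquare$

\section{Proofs of Theorems~\ref{thm:library} and~\ref{thm:dimension}}\label{app:time}
\emph{From requests to time.} Call $n^*\to\infty$ a \emph{threshold} if two statements hold for every fixed $\eta\in(0,1/2)$. First, $(1+\eta)n^*$ requests allow success with probability $1-o(1)$ on all admissible families. Second, on some admissible family with a finite prior, $(1-\eta)n^*$ requests allow success with probability only $o(1)$. We show that the training time is then asymptotic to $n^*/(\lambda_rk_\delta)$.

Given $n_R$, the number of requests is Poisson with mean $n_R\lambda_r\tau$. Locations and arrival times are independent of the parameter and of the sequence of requested files, so they act only as randomization. For $\tau=(1+2\eta)n^*/(\lambda_rk_\delta)$, Poisson concentration shows that the failure probability can be made at most $\Pr\{n_R<k_\delta\}+o(1)<\delta$.

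For every $\tau\le(1-2\eta)n^*/(\lambda_rk_\delta)$, at most $(1-\eta)n^*$ requests arrive with probability at least $\Pr\{n_R\le k_\delta\}-o(1)$. Every learner then has average failure probability above $\delta$ on the hard family. Letting $\eta\to0$ proves the claim. If $U<\log(1/\delta)$, there are no users with probability $e^{-U}>\delta$, and the same argument excludes every $\tau$.

\emph{Theorem~\ref{thm:library}.} Apply Theorem~\ref{thm:lower}(a) with $r=\sqrt{\e}$. Since $d$, $L$ and $K$ are fixed, $\Lambda=\frac12\log\min\{N,1/\e\}+O(1)$, and all its hypotheses hold. The matching upper bound is Theorem~\ref{thm:upper}(a) with $r=\sqrt{\e}$ when $N\ge1/\e$, and Theorem~\ref{thm:upper}(b) otherwise. So $d\Lambda/\e$ is a threshold.

\emph{Theorem~\ref{thm:dimension}.} Let $s=(\e/L)\max\{1,d/K\}$. Take $r=\sqrt{\e}$ for \eqref{eq:dim1} and $r=\sqrt d$ for \eqref{eq:dim2}. In each case $\Lambda=\log(r/s)$ is the logarithm in the stated formula.

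The hypothesis gives $K/d\ge\sqrt{\e}$ eventually. Hence $e^\Lambda\ge\max\{d,\e^{\,-1/2}\}$ in the first case, and $e^\Lambda\ge\sqrt{d/\e}$ in the second. In both cases,
\[
\tfrac13\log(d/\e)\le\Lambda\le\log(Ld/\e).
\]
So Theorem~\ref{thm:upper}(a) applies, with $\hat\theta=0$ in the second case. Theorem~\ref{thm:lower} applies with the same $s$ if $N$ is taken large enough. Thus $d\Lambda/\e$ is a threshold. $\blacksquare$

\section{Proofs of Propositions~\ref{prop:forced} and~\ref{prop:plugin}}\label{app:props}
\emph{Proposition~\ref{prop:forced}.} A vertex $\theta$ of $\mathcal C$ is an extreme point, so $f(i)=\theta$ whenever $p_{\theta,i}>0$. Thus $f$ takes all $2^d$ vertices as values, and $N\ge2^d$.

Let $\theta_0=(-\frac12,\dots,-\frac12)$, $F_i=f(i)-\theta_0\in[0,1]^d$ and $\mathcal A=\{i:F_i\ne0\}$. Let $G_i$ be the gradient of $p_{\theta,i}$ at $\theta_0$. For $i\in\mathcal A$, we have $p_{\theta_0,i}=0$, so $G_i$ has nonnegative entries. Differentiating Assumption 2 shows that $\sum_{i\in\mathcal A}F_iG_i^{\mathsf T}$ is the identity matrix.

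The off-diagonal entries force each $G_i$ with $i\in\mathcal A$ to have at most one nonzero coordinate. The diagonal entries force every coordinate of $\sum_{i\in\mathcal A}G_i$ to be at least one. Hence $\sum_{i\in\mathcal A}\norm{G_i}\ge d$. All the gradients sum to zero, so also $\sum_{i\notin\mathcal A}\norm{G_i}\ge\norm{\sum_{i\in\mathcal A}G_i}\ge\sqrt d$.

\emph{Proposition~\ref{prop:plugin}.} Use the family \eqref{eq:family} of case (a), with the new choices
\[
J=1,\quad\theta_1=0,\quad I=4\e,\quad S=\lceil4K\rceil,\quad\Delta=K/S\in[\tfrac15,\tfrac14],\quad s_0=1000\,\e/L .
\]
Define $\nu$, $w$, $\nu_b$ and $y_0=0$ as in \eqref{eq:par}, with $N_b\ge1/\nu$ a multiple of $2^d$. Then $\nu S\Delta\le80\e$, and $w\le900\e\le1/50$ for small $\e$. By \eqref{eq:grad}, the gradient sum is at most $(2/3+0.16+0.16)L<L$. Assumption 2 and \eqref{eq:slack} hold as before, and hence so does \eqref{eq:key}. The true profile, at $\theta=0$, is exactly $\bar P_1$.

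Suppose that $\norm{\hat\theta}\ge s_0$. Then $\zeta(\hat\theta)=0$, so the two files of each pair are equally popular under $P_{\hat\theta}$. An optimal policy gives them equal mass: by strict convexity if their popularity is positive, and because it gives them none otherwise. So $\hat\sigma=0$, and \eqref{eq:key} bounds the excess loss below by $I(1-2\Delta)\ge2\e$. The learner fails.

At $\theta=0$, each coordinate of $f(X)$ is symmetric, is bounded by $1/2$, and has variance $(1-w)/4$. Thus $Y=\norm{\hat\theta}^2$ satisfies
\[
\E Y=\frac{(1-w)d}{4n},\qquad\E Y^2\le d\sum_k\E\hat\theta_k^4\le\frac{3d^2}{16n^2}.
\]
The Paley--Zygmund inequality gives $\Pr\{Y\ge\E Y/2\}\ge(1-w)^2/12\ge1/13$. Finally, $\E Y/2\ge d/(9n)\ge s_0^2$ whenever $n\le dL^2/(9\cdot10^6\,\e^{\,2})$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:tl}}\label{app:tl}
Let $s=(\e/L)\max\{1,d/K\}$. In every use of Theorem~\ref{thm:lower}, take $N$ large enough that this is its value of $s$. Without a source, the threshold is $n^*\sim\frac d{2\e}\log\frac1{\e}$. The conversion from requests to time in Appendix~\ref{app:time} is unchanged by the source samples.

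\emph{The case $\alpha<1$.} Let $r=\min\{\sqrt{\e},\max\{D,\sqrt{d/m}\}\}$. Then
\[
\Lambda=\log\frac rs\sim\Big(1-\max\Big\{\frac12,\min\Big\{\alpha,\frac\beta2\Big\}\Big\}\Big)\log\frac1{\e},
\]
so it suffices to show that $d\Lambda/\e$ is a threshold.

If $r=\sqrt{\e}$, Theorem~\ref{thm:upper}(a) gives the upper bound without the source. Otherwise, let $\hat\theta$ be the average of $f$ over the source samples. Since $\E\norm{\hat\theta-\theta^s}^2\le d/m$, we have $\norm{\hat\theta-\theta}\le D+\Lambda\sqrt{d/m}\le2\Lambda r$ with probability at least $1-\Lambda^{-2}$. Theorem~\ref{thm:upper}(a) again applies.

For the lower bound, use the family of Theorem~\ref{thm:lower}(a) with this $r$. If $r\le D$, pair every $\theta_j$ with $\theta^s=0$. This is allowed because $\norm{\theta_j}\le r_0\le D$. The source is then independent of $j$, and Theorem~\ref{thm:lower} applies as stated.

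If $r>D$, then $r\le\sqrt{d/m}$. Pair $\theta_j$ with $\theta_j^s=\theta_j+s_0\mathbf e_1$. This is allowed because $s_0=\e^{\,1-o(1)}\le\min\{D,r_0\}$. The point $\theta_j^s$ is at distance at least $s_0$ from all of $\theta_1,\dots,\theta_J$. So at this point $\zeta=0$, $\omega=1$ and $\norm u\le4r_0$, and the source profile differs from $P^\circ$ only on the background.

As in \eqref{eq:chi}, the likelihood ratio of the $m$ source samples with respect to $P^\circ$ has mean at most $e^{64mr_0^2}\le e^{64d/\Lambda^2}$ under their true law. Absorb this ratio into $\mathcal L_j''$ in Step 5 of Appendix~\ref{app:lower}. The mean of $\mathcal L''_j$ is still $e^{o(H)}$, and the rest of that step is unchanged.

\emph{The case $\alpha>1$, $\beta\le1$.} Ignoring the source gives the upper bound. For the lower bound, take $\theta^s=\theta$. The source then adds $m=o(n^*)$ requests, which does not change the threshold.

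\emph{The case $\alpha>1$, $\beta>1$.} Now $m/n^*\to\infty$. Apply Theorem~\ref{thm:upper}(a) to the source samples alone, with accuracy $\e/2$. With probability $1-o(1)$, its output $y$ satisfies
\[
\Ex_{P_\theta}(y)\le\Ex_{P_{\theta^s}}(y)+2\norm{P_\theta-P_{\theta^s}}_1\le\e/2+2LD\le\e,
\]
where the first inequality uses $\phi(0)-\phi(K)\le2$. No target requests are needed. This proves Theorem~\ref{thm:tl}. $\blacksquare$

\end{document}
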